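# The Forecast Error of Random Subspace Methods under Correlated Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random subspace methods average the forecasts of many small regressions. The error bound of Boot and Nibbering (2017) for these methods already holds for a single regression, so it misses the gain from averaging. We first tighten that bound for every covariance matrix. Our main result then gives matching upper and lower bounds for random subset regression. Under a weak coherence condition, its mean squared forecast error is that of a generalized ridge regression in which all predictors have equal leverage. The covariance matrix is deterministic and its condition number is unrestricted. The rate of approximation is optimal up to logarithms. In a factor model with $p$ predictors, the result improves the earlier bound by a factor of order $\sqrt p/\log p$, and shows that random subsets beat random projections and ordinary ridge regression by the same factor.

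Keywords: forecast combination, random subspace, ridge regression, determinantal point process
JEL codes: C38, C53, C55

## 1 Introduction

Macroeconomic forecasters often have more predictors than they can use with precision. Random subspace methods respond by fitting many small regressions and averaging their forecasts. Random subset regression draws $k$ of the $p$ predictors for each regression, following Elliott et al. (2013). Random projection regression draws $k$ Gaussian combinations of them.

Boot and Nibbering (2017), henceforth BN, bound the asymptotic mean squared forecast error (MSFE) of both methods in their Theorem 1, improving on Kabán (2014) and Thanei et al. (2017). Their proof starts by replacing the average with a single draw. They obtain the exact MSFE for uncorrelated predictors only.

Later work shows that averaging acts like ordinary ridge regression when the subspace has no special orientation relative to the predictors. Dereziński et al. (2020) and Dereziński and Rebrova (2024) prove this for sub-Gaussian projections, and Cheng and Montanari (2024) give related dimension-free results. For random subsets, LeJeune et al. (2020) treat isotropic Gaussian predictors. LeJeune et al. (2024) and Patil and LeJeune (2024) assume that the predictors and the random weights are asymptotically free, with bounded spectra. These results leave out random subsets of predictors with pervasive factors and unequal idiosyncratic variances, where we show that a scalar ridge penalty gives the wrong answer.

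We improve Theorem 1 of BN in two steps. A short argument gives a strictly smaller bound for every covariance matrix. Our main theorem then determines the MSFE of random subset regression from both sides. It equals, up to an explicit error, the MSFE under the diagonal ridge penalty that gives each predictor leverage $k/p$. This second step needs a condition that BN do not impose: certain residual correlations must be of smaller order than $1/\log^2p$. We show that a condition of this kind is necessary, and that ours is within one logarithm of the weakest possible.

The closest analogue of our penalty is the diagonal fixed-point equation of Niu et al. (2025) for subsampled Gram matrices. Their theorem requires the sample size to exceed the effective dimension by a logarithmic factor. In a subset regression these two numbers are equal.

The proof builds on two existing ideas. Mutný et al. (2020) show that averaging over determinantal subsets gives ridge regression exactly. Dereziński and Yang (2024) transfer such guarantees to uniform sampling by placing a determinantal subset inside a uniform subset that is larger by logarithmic factors; see also Barthelmé et al. (2023). Our new ingredient is a coupling in both directions between subsets whose sizes agree to first order. It is in the spirit of the sandwich couplings of Kim and Vu (2004). Mészáros and Peled (2026) study other product approximations of determinantal measures.

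Section 2 defines the forecasts, Section 3 presents the results, and Section 4 discusses their limits. All proofs are in the appendix.

## 2 Methods

The forecasting model is

$$y_{t+1}=w_t'\beta_w+x_t'\beta_x+\varepsilon_{t+1}.$$

The $p_w$ variables in $w_t$ enter every regression, and $x_t$ holds $p$ further predictors. Let $z_t=(w_t',x_t')'$ and $\beta=(\beta_w',\beta_x')'$. The $T$ observations used for estimation are stacked in $Z=(W,X)$, $y$ and $\varepsilon$.

### 2.1 Random subspace forecasts

Fix $1\le k<p$ and write

$$q=k/p,\qquad v=q(1-q).$$

Let $R$ be a random $p\times k$ matrix of rank $k$, independent of the data. We regress $y_{t+1}$ on $w_t$ and $R'x_t$ and average the resulting forecast over $R$. In random subset regression (RS), $R$ consists of $k$ columns of the identity matrix, drawn uniformly without replacement. In random projection regression (RP), $R$ is a standard Gaussian matrix. We orthonormalize its columns, which leaves the forecast unchanged.

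### 2.2 Generalized ridge forecasts

For a positive definite diagonal matrix $\Lambda$, generalized ridge regression minimizes $\|y-Z\beta\|^2+T\beta_x'\Lambda\beta_x$. Ordinary ridge regression is the case $\Lambda=\kappa I$.

## 3 Theoretical results

We use the asymptotic framework of BN, in which $p$ is fixed and $T\to\infty$.

**A1** *$T^{-1}Z'Z$ converges in probability to a positive definite matrix $\Sigma_z$, and $T^{-1/2}Z'\varepsilon$ converges in distribution to $N(0,\sigma^2\Sigma_z)$ with $\sigma>0$.*

**A2** *$\beta_x=\beta_{x,0}/\sqrt T$ for a fixed vector $\beta_{x,0}$.*

If $\sqrt T(\tilde\beta-\beta)$ converges in distribution to $\Delta$, the MSFE of $\tilde\beta$ is $E[\Delta'\Sigma_z\Delta]$. This is the criterion of BN, who obtain A1 from mixing and moment conditions. We write $\rho(k)$ for the MSFE of the averaged forecast and $\rho_\Lambda$ for that of generalized ridge regression.

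Partition $\Sigma_z$ like $z_t$, and define

$$\Sigma=\Sigma_x-\Sigma_{xw}\Sigma_w^{-1}\Sigma_{wx},\qquad \theta=\Sigma^{1/2}\beta_{x,0},$$

$$P_R=\Sigma^{1/2}R(R'\Sigma R)^{-1}R'\Sigma^{1/2},\qquad \bar P=E[P_R],\qquad H=\Sigma^{1/2}(\Sigma+\Lambda)^{-1}\Sigma^{1/2}.$$

The symbol $\preceq$ denotes the positive semidefinite order, and $\|\cdot\|$ the Euclidean or operator norm. The letters $c$, $C$ and $C'$ denote positive absolute constants that may change between occurrences.

**Lemma 1** *For symmetric $G$, let $\mathcal R(G)=\sigma^2(p_w+\operatorname{tr}G^2)+\|(I-G)\theta\|^2$. Under A1–A2, $\rho(k)=\mathcal R(\bar P)$ and $\rho_\Lambda=\mathcal R(H)$. The expected MSFE $\rho_N(k)$ of an average over $N$ independent draws satisfies*

$$\rho_1(k)=\sigma^2(p_w+k)+\theta'(I-\bar P)\theta,\qquad \rho_N(k)=\rho(k)+\frac{\rho_1(k)-\rho(k)}N. \tag{1}$$

Decompositions of this type are known (Elliott et al., 2013; Thanei et al., 2017; Slawski, 2018), and Appendix A.1 derives this one. The difficulty is to evaluate $\bar P$, which for RS is an average of $\binom pk$ projections.

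### 3.1 MSFE bound for general random matrices

For $E[RR']=qI$, Theorem 1 of BN states that $\rho(k)$ is at most

$$\rho_{BN}(k)=\sigma^2(p_w+k)+\beta_{x,0}'\Big\{\Sigma_x-\Sigma_x\big(q^{-2}E[RR'\Sigma_xRR']\big)^{-1}\Sigma_x\Big\}\beta_{x,0}.$$

**Theorem 1** *Assume A1–A2, and let $R$ have finite fourth moments and $E[RR']=qI$. Let $a>0$ be the smallest eigenvalue of $A=\Sigma^{1/2}(q^{-2}E[RR'\Sigma RR'])^{-1}\Sigma^{1/2}$. Then $\rho_1(k)\le\rho_{BN}(k)$, and*

$$\rho(k)\le\sigma^2\{p_w+k-a(p-k)\}+(1-a)\,\theta'(I-A)\theta<\rho_{BN}(k).$$

The proof is in Appendix A.1. For RS with diagonal $\Sigma$, and for RP with $\Sigma$ proportional to $I$, we have $A=\bar P=qI$. The new bound is then exact. Under strong correlation it can remain far from the truth, and we need a different argument.

### 3.2 Two-sided MSFE bounds

For a penalty $\Lambda$, define the leverage matrix

$$K=I-\Lambda^{1/2}(\Sigma+\Lambda)^{-1}\Lambda^{1/2}.$$

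It has the same eigenvalues as $H$. Its diagonal divides the degrees of freedom $\operatorname{tr}H$ among the predictors. Since RS includes all predictors equally often, we look for a penalty that makes this diagonal constant.

**Lemma 2** *For each $d\in(0,p)$ there is a unique penalty $\Lambda_d$ with $K_{ii}=d/p$ for all $i$. Under this penalty, $\sum_{j\ne i}K_{ij}^2<(d/p)(1-d/p)$ for all $i$.*

Appendix A.2 obtains $\Lambda_d$ by minimizing a strictly convex function. We call it the equal-leverage penalty.

#### 3.2.1 Random subset regression

We describe a penalty by numbers $\mu\ge(pv)^{-1/2}$ and $\delta\in(0,1]$ such that, for all $i$ and $j$,

$$|K_{ij}-q\mathbf 1\{i=j\}|\le\mu v,\qquad \sum_{l\ne i}K_{il}^2\le(1-\delta)v. \tag{2}$$

By Lemma 2, such numbers always exist for $\Lambda_k$. Condition (2) also admits penalties that equalize leverage only approximately.

We call $\mu$ the coherence. To interpret it, regress a vector with covariance $\Sigma$ on a copy of itself that is contaminated by noise with covariance $\Lambda_k$. The residuals have correlations $K_{ij}/q$. It is these correlations that must be small. The predictors themselves may be strongly correlated.

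**Theorem 2** *Assume A1–A2 and (2). Let $L\ge5\log p$ satisfy $\mu L^2\le c\delta^{10}$, and put $\epsilon=C\delta^{-5}\mu\sqrt L$. Then random subset regression satisfies*

$$\pm(\bar P-H)\preceq\epsilon H(I-H)+e^{-L}I, \tag{3}$$

*and, for every $\beta_{x,0}$,*

$$\Big(\sqrt{\rho(k)}-\sqrt{\rho_\Lambda}\Big)^2\le\epsilon^2\big\{3\sigma^2\operatorname{tr}H^2+\theta'H(I-H)\theta\big\}+e^{-L}\|\theta\|^2. \tag{4}$$

Appendices A.3 and A.4 contain the proof. The theorem involves no bound on the eigenvalues of $\Sigma$, and $k/p$ may approach zero or one.

Inequality (4) gives $\rho(k)=(1+O(\epsilon))\rho_\Lambda$ whenever $\|\theta\|^2=O(\rho_\Lambda)$. This holds uniformly in $\beta_{x,0}$ if $\|H\|$ stays away from one. It also holds for any $\|H\|$ if $k/p$ stays away from zero and $\|\theta\|^2=O(\sigma^2p)$.

The comparison with BN has two parts. First, for large $k$ their bound is approximately

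$$\sigma^2(p_w+k)+\theta'(I-H)\theta,\qquad \Lambda=\tfrac{p-k}k\operatorname{diag}(\Sigma),$$

when $\Sigma_{xw}=0$. Theorem 2 replaces $k$ by $\operatorname{tr}H^2$ and $I-H$ by $(I-H)^2$. Second, the correct penalty is different, as factor models show.

**Corollary 1** *Let $\Sigma=FF'+\Psi$ with $\Psi$ diagonal and positive definite. Let $h$ be the largest diagonal entry of the orthogonal projection onto the columns of $\Psi^{-1/2}F$, and put $\mu=\max\{h/q,(pv)^{-1/2}\}$. If $L\ge5\log p$ and $\mu L^2\le c$, then (3) and (4) hold with*

$$\Lambda=\frac{p-k}{k}\,\Psi,\qquad \epsilon=C\mu\sqrt L.$$

See Appendix A.6. The factors may have any strength, and with $r$ evenly loaded factors $h/q$ is of order $r/k$. Thus RS penalizes each predictor by its idiosyncratic variance, without estimating that variance. This resembles the weighted principal components of Boivin and Ng (2006).

The parameter $\delta$ can be removed at the cost of a small change in the subspace dimension.

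**Theorem 3** *Let $H$ and $K$ correspond to $\Lambda_d$, and put $v_0=(d/p)(1-d/p)$. Suppose $\mu\ge(pv_0)^{-1/2}$ and $|K_{ij}|\le\mu v_0$ for $i\ne j$. Let $L\ge5\log p$ and $\epsilon\in(0,1]$ satisfy $\mu L^2\le c\epsilon^8$. Then random subset regression satisfies*

$$\bar P\preceq H+e^{-L}I\quad\text{if }k\le d-\epsilon pv_0,\qquad \bar P\succeq H-e^{-L}I\quad\text{if }k\ge d+\epsilon pv_0.$$

*In the second case, under A1–A2,*

$$\rho(k)\le\sigma^2\{p_w+\operatorname{tr}H^2+2(k-d)\}+\theta'(I-H)\theta+e^{-L}(2\sigma^2p+\|\theta\|^2).$$

The proof is in Appendix A.5.

#### 3.2.2 Random projection regression

A random projection is a random subset of randomly rotated predictors, so Theorem 2 covers it too.

**Corollary 2** *Choose $\Lambda=\kappa I$ so that $\operatorname{tr}H=k$, and put $\delta_0=\operatorname{tr}H(I-H)/(pv)$. If $L\ge5\log p$ and $pv\ge C\delta_0^{-20}L^5$, then RP satisfies (3) and (4) with $\epsilon=C'\delta_0^{-5}L/\sqrt{pv}$. If the eigenvector matrix of $\Sigma$ is uniformly distributed, RS satisfies the same bounds with probability at least $1-e^{-L}$.*

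See Appendix A.6. These two equivalences are known in substance from the work cited in Section 1. We include them to compare the methods. The second agrees with Table 1 of BN, where the covariance matrix is rotation invariant and RS, RP and ridge regression perform almost identically.

#### 3.2.3 Comparison between RS and RP

The methods can differ greatly even for standardized predictors. In the following example, the coefficients are proportional to those of the best linear predictor of a common factor.

**Proposition 1** *Let $p$ be large and even, and let $p_w=0$. Let $\Psi=\operatorname{diag}(\psi_i)$, with $\psi_i=1/4$ for half of the predictors and $\psi_i=1/2$ for the others. Put $f_i=\sqrt{1-\psi_i}$, $\Sigma=ff'+\Psi$ and $\beta_{x,0}=\sigma\Psi^{-1}f$.*

1. *For $k=\lceil p^{3/4}\rceil$, RS has MSFE at most $C\sigma^2\sqrt p\log p$.*
2. *For every $k$ and $\kappa$, RP and ordinary ridge regression have MSFE at least $c\sigma^2p$.*
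3. *For every $k$ and both methods, $\rho_{BN}(k)\ge c\sigma^2p$.*

Appendix A.7 gives the proof. The improvement over BN is therefore unbounded even after their bound is optimized over $k$. The example also offers a possible reason why RS outperforms RP in their macroeconomic application.

#### 3.2.4 Quality of the bounds

**Proposition 2** *Consider RS with $k=p/2$. For infinitely many $p$, there are covariance matrices with each of the following properties.*

1. *$\|\bar P-H\|\ge c$ for every diagonal penalty.*
2. *The penalty $\Lambda_k$ satisfies (2) with $\delta=1/2$ and $\mu\le C/\log p$, but (3) fails with $L=5\log p$ and $\epsilon=1$.*
3. *The penalty $\Lambda_k$ satisfies (2) with $\delta=3/4$ and $\mu=Cp^{-1/2}$, and $\|\bar P-H\|\ge c\mu/\log^6p$.*

The examples are constructed in Appendix A.8. By part 1, no ridge approximation of $\bar P$ holds for all covariance matrices. By part 2, the coherence condition is within one logarithm of a necessary one. By part 3, the power of $\mu$ in $\epsilon$ cannot be raised.

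### 3.3 Finite number of draws

Inequality (3) also determines the error of a single draw:

$$\big|\rho_1(k)-\sigma^2(p_w+k)-\theta'(I-H)\theta\big|\le\epsilon\,\theta'(I-H)\theta+e^{-L}\|\theta\|^2.$$

Together with (1) and (4), this gives two-sided bounds for every number of draws. In part 1 of Proposition 1, $\rho_1(k)=O(\sigma^2p^{5/4})$, so $\lceil p^{3/4}\rceil$ draws attain the stated order.

## 4 Conclusion

For incoherent predictors, random subset regression has the forecast error of ridge regression with the equal-leverage penalty. This replaces an upper bound for one draw by matching bounds for the average, and it separates random subsets from random projections in factor models.

The results have limits. The coherence condition excludes small groups of near-duplicate series, for which only Theorem 1 applies. We have not optimized the constants or the powers of $\delta$, so Theorems 2 and 3 do not give numerical guarantees at $p\approx100$. We report no simulations. Whether coherence of order $o(1/\log p)$ suffices remains open.

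## A Proofs

Auxiliary notation is local to each proof.

### A.1 Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Let $\hat\beta_x$ be the unrestricted least squares estimator, and let $\hat\Sigma=T^{-1}X'(I-W(W'W)^{-1}W')X$. By A1–A2, $\hat\Sigma\to\Sigma$ in probability, and $\sqrt T\Sigma^{1/2}\hat\beta_x$ converges in distribution to $\theta+\sigma g$ with $g\sim N(0,I)$.

By the Frisch–Waugh theorem, a single draw estimates $\beta_x$ by $R(R'\hat\Sigma R)^{-1}R'\hat\Sigma\hat\beta_x$. Ridge regression estimates it by $(\hat\Sigma+\Lambda)^{-1}\hat\Sigma\hat\beta_x$. The matrix $\bar P$ is continuous in $\Sigma$ by dominated convergence. Each estimator therefore has $\Sigma^{1/2}\Delta_x=G(\theta+\sigma g)-\theta$, where $G$ is $\bar P$, $H$, or the average of the $N$ sampled projections.

Completing the square gives

$$\Delta'\Sigma_z\Delta=u'\Sigma_wu+\Delta_x'\Sigma\Delta_x,\qquad u=\Delta_w+\Sigma_w^{-1}\Sigma_{wx}\Delta_x.$$

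All estimators satisfy $\tilde\beta_w=(W'W)^{-1}W'(y-X\tilde\beta_x)$. Hence $u$ is the limit of $\sqrt T(W'W)^{-1}W'\varepsilon$, and it contributes $\sigma^2p_w$. The MSFE is thus $\mathcal R(G)$. Equation (1) follows because $P_R$ is a projection of rank $k$ and $\mathcal R$ is quadratic. ∎

**Theorem 1.** We start from the trial vector used by BN. For any $u$, the vector $q^{-1}\Sigma^{1/2}RR'u$ lies in the range of $P_R$. Therefore

$$\theta'(I-\bar P)\theta\le\min_uE\big\|\Sigma^{1/2}(\beta_{x,0}-q^{-1}RR'u)\big\|^2=\theta'(I-A)\theta.$$

The inverse in $A$ exists because $q^{-2}E[RR'\Sigma RR']\succeq\Sigma$. Replacing $\Sigma$ by $\Sigma_x\succeq\Sigma$ can only increase the minimum, and turns it into the bias term of $\rho_{BN}(k)$. This proves both comparisons with $\rho_{BN}(k)$.

Since $\theta$ is arbitrary, $\bar P\succeq A\succeq aI$. It follows that

$$(I-\bar P)^2\preceq(1-a)(I-\bar P)\preceq(1-a)(I-A),$$

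$$\operatorname{tr}\bar P^2=k-\operatorname{tr}\bar P(I-\bar P)\le k-a(p-k).$$

Lemma 1 completes the proof. ∎

### A.2 Determinantal subsets and proof of Lemma 2

For $S\subseteq\{1,\dots,p\}$, let $R_S$ select the coordinates in $S$. Write $P_S=P_{R_S}$, with $P_\emptyset=0$. Then $S\subseteq S'$ implies $P_S\preceq P_{S'}$. Hence, for random sets on a common probability space,

$$E[P_S]\preceq E[P_{S'}]+\Pr(S\not\subseteq S')\,I. \tag{5}$$

A random set $S$ is determinantal with symmetric kernel $K$, written $S\sim\mathrm{DPP}(K)$, if $\Pr(J\subseteq S)=\det K_{JJ}$ for all $J$. We use the following facts for $0\prec K\prec I$.

**D1** (Kulesza and Taskar, 2012, Section 2). Let $\tilde\Sigma=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$. The law $\Pr(S)=\det\tilde\Sigma_{SS}/\det(I+\tilde\Sigma)$ is $\mathrm{DPP}(K)$, where $K=\tilde\Sigma(I+\tilde\Sigma)^{-1}$ is the leverage matrix. The complement of $S$ has kernel $I-K$. Retaining each element independently with probability $\alpha$ gives kernel $\alpha K$.

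**D2** (Poulson, 2020). Given $l\in S$, the remaining indices are determinantal with kernel $K_{ij}-K_{il}K_{lj}/K_{ll}$. Given $l\notin S$, the kernel is $K_{ij}+K_{il}K_{lj}/(1-K_{ll})$. Both kernels lie strictly between $0$ and $I$.

**D3** (Mutný et al., 2020). Under the law in D1, $E[P_S]=H$. Indeed, differentiating $\sum_S\det\tilde\Sigma_{SS}=\det(I+\tilde\Sigma)$ gives $E[R_S(\tilde\Sigma_{SS})^{-1}R_S']=(I+\tilde\Sigma)^{-1}$.

To prove Lemma 2, write $\Lambda_{ii}=e^{-u_i}$ and consider

$$\Phi(u)=\log\sum_S\det\Sigma_{SS}\exp\Big\{\sum_iu_i\big(\mathbf 1\{i\in S\}-d/p\big)\Big\}.$$

All weights are positive, and $(d/p,\dots,d/p)$ is interior to the unit cube. So $\Phi$ is strictly convex and coercive, and has exactly one stationary point. By D1, its gradient has entries $K_{ii}-d/p$. The second claim follows from

$$\sum_{j\ne i}K_{ij}^2=K_{ii}(1-K_{ii})-[K(I-K)]_{ii}. \tag{6}$$

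∎

### A.3 Coupling determinantal and independent subsets

**Lemma 3** *There is an absolute constant $C_0\ge5$ with the following property. Let $0\prec K\prec I$ be $p\times p$ with $p\ge2$. Let $q\in(0,1)$, $v=q(1-q)$, $\delta\in(0,1]$, $L\ge1$ and $M,\nu>0$, and put $\gamma=C_0\delta^{-4}\nu\sqrt L$. Suppose that, for all $i$ and $j$,*

$$|K_{ij}-q\mathbf 1\{i=j\}|\le\tfrac12Mv,\qquad\sum_{l\ne i}K_{il}^2\le(1-\delta)v,\qquad\sum_{l\ne i}K_{il}^4\le\nu^2v^3,$$

*and that*

$$\gamma\le M/2,\qquad C_0ML\le\delta,\qquad C_0M^2L\le\nu. \tag{7}$$

*Then $S\sim\mathrm{DPP}(K)$ can be coupled with independent uniform variables $U_1,\dots,U_p$ on $(0,1)$ so that, with probability at least $1-5p^2e^{-2L}$,*

$$\{i:U_i\le K_{ii}-\gamma v\}\subseteq S\subseteq\{i:U_i\le K_{ii}+\gamma v\}.$$

**Proof.** We reveal $S$ in random order and show that the conditional inclusion probabilities barely move.

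**Sampling process.** Give each index $l$ a standard exponential time $\tau_l$. These times and the uniforms are all independent. Let $K(t)$ be the conditional kernel of the indices not yet revealed at time $t$. At time $\tau_l$, put $l$ in $S$ if $U_l\le K_{ll}(\tau_l-)$, and update the kernel by D2. The result is $S\sim\mathrm{DPP}(K)$. We use the filtration generated by the revealed indices and their outcomes. Each remaining index is revealed at rate one.

Put $X_{ij}(t)=(K_{ij}(t)-q\mathbf 1\{i=j\})/v$. Revealing $l\notin\{i,j\}$ changes $X_{ij}$ by $\zeta_lX_{il}X_{lj}$. Here $\zeta_l=-v/K_{ll}$ with probability $K_{ll}$, and $\zeta_l=v/(1-K_{ll})$ otherwise, evaluated at the current kernel. With $v_l=K_{ll}(1-K_{ll})$, conditionally on the past,

$$E\zeta_l=0,\qquad E\zeta_l^2=v^2/v_l,\qquad|\zeta_l|\le v/v_l.$$

**Stopping time.** For an unrevealed $i$ and $n\in\{2,4\}$, let $F_i^{(n)}=v\sum_jX_{ij}^n$, where the sum is over unrevealed $j\ne i$.

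Let $s(0)=1-\delta/4$. Let $s(t)$ solve $s'=-s(1-s)$ until it reaches $1/16$, and stay constant afterwards. Put $\phi(t)=\{(1-s(0))/(1-s(t))\}^8$. Then $\phi'/\phi=-8s$ in the first phase and $\phi'=0$ in the second. In both phases,

$$s'\ge-s(1-s),\qquad\phi'/\phi+8s-1\le-\tfrac12,\qquad(\delta/4)^8\le\phi\le1. \tag{8}$$

Define

$$Y_i=F_i^{(2)}/s,\qquad V_i(t)=\phi(t)F_i^{(4)}(t)+\tfrac12\int_0^t\phi F_i^{(4)}.$$

Initially $Y_i\le1-3\delta/4$ and $V_i\le\nu^2$. Each of $X_{ij}$, $Y_i$ and $V_i$ is frozen at its left limit when one of its own indices is revealed.

Let $\tau$ be the smaller of $2L$ and the first time that, for some $i$ and $j$,

$$|X_{ij}(t)-X_{ij}(0)|\ge\gamma,\quad\text{or}\quad Y_i\ge1-\delta/2,\quad\text{or}\quad V_i\ge2\nu^2. \tag{9}$$

Before $\tau$ we have $|X_{ij}|\le M\le\delta/5$, and hence $v_l\ge(1-M)v$. For unrevealed $l$ it follows that

$$|\zeta_l|\le2,\qquad E\zeta_l^2\le\frac v{1-\delta/2}\le2v,\qquad F_l^{(2)}\le(1-\delta/2)s. \tag{10}$$

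**Drift of the row sums.** Fix a time before $\tau$ and an unrevealed $i$. Let $x=(X_{ij})_j$, and let $Q$ be the matrix $(X_{jl})$ with its diagonal set to zero. Both are indexed by the unrevealed indices other than $i$. The matrix $vQ$ is a difference of two matrices between $0$ and $I$, so $\|vQ\|\le1$. Also $v\sum_jQ_{lj}^2\le(1-\delta/2)s\le1$.

Revealing $l\ne i$ changes $F_i^{(n)}$ by

$$\begin{aligned}J_l&=-vx_l^n+v\sum_j\big\{(x_j+\zeta_lx_lQ_{lj})^n-x_j^n\big\}\\&=-vx_l^n+n\zeta_lx_l[vQx^{n-1}]_l+r_l,\end{aligned} \tag{11}$$

where powers of $x$ are taken entrywise. For $n=2$, the remainder is $r_l=\zeta_l^2x_l^2\,v\sum_jQ_{lj}^2$.

For $n=4$, use $0\le(a+b)^4-a^4-4a^3b\le7a^2b^2+5b^4$ with $a=x_j$ and $b=\zeta_lx_lQ_{lj}$. Since $5b^2\le20M^2x_l^2\le x_l^2$, this gives

$$0\le r_l\le\zeta_l^2x_l^2\,v\sum_jQ_{lj}^2(7x_j^2+x_l^2).$$

The middle term in (11) has mean zero. By (10), the symmetry of $Q$ and $2x_j^2x_l^2\le x_j^4+x_l^4$,

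$$\sum_lEJ_l\le\begin{cases}(s-1)F_i^{(2)},&n=2,\\(8s-1)F_i^{(4)},&n=4.\end{cases}$$

By (8), $Y_i$ and $V_i$ therefore have nonpositive drift before $\tau$.

**Fluctuations of the row sums.** For both values of $n$ we have $0\le r_l\le8\zeta_l^2M^{n-2}x_l^2$ and $v\|x^{n-1}\|^2\le M^{n-2}F_i^{(n)}$. The Cauchy–Schwarz inequality then gives $|[vQx^{n-1}]_l|\le M^{n/2-1}(F_i^{(n)})^{1/2}$. Thus

$$|J_l|\le C\big\{M^{n/2}(F_i^{(n)})^{1/2}+M^n\big\}. \tag{12}$$

Next, sum the second moments of the three terms in (11) over $l$. Using $E\zeta_l^4\le8v$, these sums are at most

$$v^2\sum_lx_l^{2n},\qquad 2n^2M^2v\|vQx^{n-1}\|^2,\qquad512M^{2n-4}v\sum_lx_l^4.$$

Since $\|vQ\|\le1$, each is at most $CM^nF_i^{(n)}$. Hence

$$\sum_lEJ_l^2\le CM^nF_i^{(n)}. \tag{13}$$

**Concentration.** We use Freedman's inequality in continuous time (van de Geer, 1995, Lemma 2.1). A martingale that starts at zero, with jumps bounded by $a$ and predictable variation bounded by $b$, ever reaches absolute value $z$ with probability at most $2\exp\{-z^2/(2(az+b))\}$. For $z=3\sqrt{bL}+8aL$, this probability is at most $2e^{-2L}$.

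Up to $\min(\tau,\tau_i)$, the definition of $V_i$ gives

$$\phi F_i^{(4)}(t-)\le2\nu^2,\qquad\int\phi F_i^{(4)}\le4\nu^2,\qquad\int F_i^{(4)}\le4(4/\delta)^8\nu^2.$$

The process $X_{ij}$ has no drift. Its predictable variation grows at rate at most

$$2v\sum_{l\ne i,j}X_{il}^2X_{lj}^2\le F_i^{(4)}+F_j^{(4)}.$$

Combine these facts with (12), (13), $s\ge1/16$, $\tau\le2L$ and $M^2L\le\nu$. The martingale parts of the processes stopped at $\tau$ then satisfy the following bounds.

| Process | Jumps | Predictable variation | Deviation $z$ |
|---|---|---|---|
| $Y_i$ | $CM$ | $CM^2L$ | $CML$ |
| $V_i$ | $CM^2\nu$ | $CM^4\nu^2$ | $CM^2L\nu$ |
| $X_{ij}$ | $2M^2$ | $C\delta^{-8}\nu^2$ | $C\delta^{-4}\nu\sqrt L$ |

The constants in the table do not depend on $C_0$. For $C_0$ large, (7) makes the three deviations strictly smaller than $\delta/4$, $\nu^2$ and $\gamma$.

There are at most $2p^2$ martingales. Outside an event of probability $4p^2e^{-2L}$, none of the inequalities (9) holds at time $\tau$, so $\tau=2L$. Outside a further event of probability $pe^{-2L}$, every index is revealed before time $2L$. Then $|K_{ll}(\tau_l-)-K_{ll}|\le\gamma v$ for all $l$, which gives both inclusions. ∎

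### A.4 Proof of Theorem 2

Put $\eta=768C_0\delta^{-5}\mu\sqrt L$ and $\epsilon=2\eta$. If $c$ is small enough, $\mu L^2\le c\delta^{10}$ implies

$$20C_0\eta L\le\delta,\qquad100C_0\eta^2L\le3\mu. \tag{14}$$

In particular $\eta\le\delta/8$ and $16\eta^2\le\mu$. The definition of $\eta$ also gives $\mu\le\eta\delta/16$.

**Perturbed penalties.** Let $K^\pm$ and $H^\pm$ correspond to $\Lambda/(1\pm\eta)$. Then

$$K^\pm=K\pm D^\pm,\qquad D^\pm=\eta K(I-K)(I\pm\eta K)^{-1},$$

and the same formulas hold with $H$ in place of $K$. Let $D$ be either of $D^\pm$. Then $\tfrac\eta2K(I-K)\preceq D\preceq2\eta K(I-K)$, so $\|D\|\le\eta/2$. By (2) and (6), $\delta v/2\le[K(I-K)]_{ii}\le2v$. Because $D$ is positive semidefinite,

$$\tfrac14\eta\delta v\le D_{ii}\le4\eta v,\qquad|D_{ij}|\le4\eta v,$$

$$\sum_jD_{ij}^2\le\|D\|D_{ii}\le2\eta^2v,\qquad\sum_jD_{ij}^4\le32\eta^4v^3.$$

The entries of $K^\pm-qI$ are therefore at most $5\eta v$ in absolute value, and

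$$\sum_{j\ne i}(K^\pm_{ij})^2\le\big(\sqrt{1-\delta}+\sqrt2\eta\big)^2v\le(1-\delta/2)v,$$

$$\sum_{j\ne i}(K^\pm_{ij})^4\le8(\mu^2+32\eta^4)v^3\le9\mu^2v^3.$$

By (14), Lemma 3 applies to $K^\pm$ with $M=10\eta$, $\nu=3\mu$, and $\delta/2$ in place of $\delta$. The resulting $\gamma$ is $\eta\delta/16$. With $z=\eta\delta/8$, we have

$$K_{ii}^+-\gamma v\ge q+zv,\qquad K_{ii}^-+\gamma v\le q-zv.$$

**Subsets of fixed size.** Let $S_k$ index the $k$ smallest $U_i$. It is a uniform subset of size $k$. Put $n(t)=\#\{i:U_i\le t\}$. For $|t-q|\le v$, this count has variance at most $2pv$. For $0<z\le1$, Bernstein's inequality gives

$$\Pr\{\pm(n(t)-pt)\ge zpv\}\le\exp(-z^2pv/5). \tag{15}$$

For our $z$ the right side is at most $e^{-2L}$, because $\mu^2pv\ge1$.

Let $S^\pm\sim\mathrm{DPP}(K^\pm)$ be given by Lemma 3. Each of the chains

$$S_k\subseteq\{i:U_i\le q+zv\}\subseteq S^+,\qquad S^-\subseteq\{i:U_i\le q-zv\}\subseteq S_k$$

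fails with probability at most $6p^2e^{-2L}\le e^{-L}$. By (5) and D3,

$$H^--e^{-L}I\preceq\bar P\preceq H^++e^{-L}I.$$

Since $\pm(H^\pm-H)\preceq2\eta H(I-H)$, this proves (3).

**Forecast error.** Let $\Omega$ be the right side of (3). Then $\bar P-H=\Omega^{1/2}G\Omega^{1/2}$ for a symmetric $G$ with $\|G\|\le1$. Consequently

$$\|\bar P-H\|_F^2=\operatorname{tr}(G\Omega G\Omega)\le\operatorname{tr}\Omega^2,\qquad\|(\bar P-H)\theta\|^2\le\|\Omega\|\,\theta'\Omega\theta.$$

We have $p^{-1/2}\le\epsilon\le1$ and $e^{-L}\le p^{-5}$, so $\|\Omega\|\le\epsilon$. Also $\operatorname{tr}H\ge k(1-\mu)\ge1/2$, so $\operatorname{tr}H^2\ge1/(4p)$. Hence

$$\operatorname{tr}\Omega^2\le2\epsilon^2\operatorname{tr}H^2+2pe^{-2L}\le3\epsilon^2\operatorname{tr}H^2.$$

Finally, $\sqrt{\mathcal R}$ is the Euclidean norm of an affine function of its argument. By the triangle inequality, the left side of (4) is at most $\sigma^2\|\bar P-H\|_F^2+\|(\bar P-H)\theta\|^2$. This proves (4). ∎

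### A.5 Proof of Theorem 3

Let $q_0=d/p$ and $S\sim\mathrm{DPP}(K)$. Retain each element of $S$ with probability $\alpha=1-\epsilon(1-q_0)/2$. By D1, the retained set $S'$ has kernel $\alpha K$, with diagonal $q_1=q_0-\epsilon v_0/2$. Put

$$v_1=q_1(1-q_1)=\alpha v_0(1+\epsilon q_0/2)\le3v_0/2.$$

The off-diagonal entries of $\alpha K$ are at most $\mu v_1$ in absolute value. By Lemma 2,

$$\sum_{j\ne i}(\alpha K_{ij})^2\le\alpha^2v_0=\Big(1-\frac{\epsilon/2}{1+\epsilon q_0/2}\Big)v_1\le(1-\epsilon/3)v_1.$$

Apply Lemma 3 at level $q_1$, with $\delta=\epsilon/3$, $\nu=\mu$ and $M=2\gamma$. For $c$ small, $\mu L^2\le c\epsilon^8$ implies (7), and hence $\gamma\le\epsilon/6$. Outside an event of probability $5p^2e^{-2L}$,

$$\{i:U_i\le q_0-\tfrac34\epsilon v_0\}\subseteq S'\subseteq S.$$

Apply (15) at level $q_0$ with $z=\epsilon/4$, and use $pv_0\ge\mu^{-2}$. The set on the left has at least $d-\epsilon pv_0$ elements, except with probability $e^{-2L}$. For $k\le d-\epsilon pv_0$ we thus have $\Pr(S_k\not\subseteq S)\le e^{-L}$. The first inequality follows from (5) and D3.

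The complement of $S$ has kernel $I-K$, which satisfies the same hypotheses with $p-d$ in place of $d$. For $k\ge d+\epsilon pv_0$, it therefore contains a uniform subset of size $p-k$, except with probability $e^{-L}$. Taking complements gives the second inequality.

In that case $\bar P-H+e^{-L}I\succeq0$ and $0\preceq\bar P+H\preceq2I$. Hence

$$\operatorname{tr}\bar P^2-\operatorname{tr}H^2\le\operatorname{tr}\{(\bar P-H+e^{-L}I)(\bar P+H)\}\le2(k-d+pe^{-L}).$$

Also $(I-\bar P)^2\preceq I-\bar P\preceq I-H+e^{-L}I$. Lemma 1 gives the MSFE bound. ∎

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Put $\tilde F=\Psi^{-1/2}F$. Direct substitution gives

$$K=qI+(1-q)\Gamma,\qquad\Gamma=q\tilde F\tilde F'(I+q\tilde F\tilde F')^{-1}.$$

The matrix $\Gamma$ lies between zero and the projection onto the columns of $\tilde F$. Thus $|\Gamma_{ij}|\le h$ and $\sum_j\Gamma_{ij}^2\le h$. Since $(1-q)h\le\mu v$ and $\mu\le1/2$, condition (2) holds with $\delta=1/2$. ∎

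**Corollary 2.** Let $u$ be a uniform unit vector. Let $G$ be symmetric with $\|G\|\le1$ and $\|G\|_F^2\le pv$. We claim that

$$|u'Gu-\operatorname{tr}G/p|\le Cv\sqrt{L/(pv)} \tag{16}$$

with probability at least $1-3e^{-3L}$.

To see this, write $u=g/\|g\|$ with $g$ standard normal, and put $G_0=G-(\operatorname{tr}G/p)I$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives $|g'G_0g|\le C(\|G_0\|_F\sqrt L+\|G_0\|L)$, except with probability $2e^{-3L}$. Also $\|g\|^2\ge p/2$, except with probability $e^{-p/16}\le e^{-3L}$. Since $L\le pv$, (16) follows.

Let $O$ be a uniform orthogonal matrix. The covariance $O'\Sigma O$ with penalty $\kappa I$ has leverage matrix $O'HO$. Moreover $\|H-qI\|_F^2=(1-\delta_0)pv$. Let $e_i$ denote the unit coordinate vectors. Apply (16) to $G=H-qI$ with $u=Oe_i$ and $u=O(e_i\pm e_j)/\sqrt2$, and to $G=(H-qI)^2$ with $u=Oe_i$.

Outside an event of probability $6p^2e^{-3L}\le e^{-2L}$, condition (2) then holds with $\mu=C\sqrt{L/(pv)}$ and $\delta=\delta_0/2$. Theorem 2, applied with $2L$, proves the statement about RS.

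The range of $OR_{S_k}$ is a uniform $k$-dimensional subspace. Hence $\bar P$ for RP equals $E[O\bar P_OO']$, where $\bar P_O$ is the RS average for the covariance $O'\Sigma O$. On the exceptional event, use $\pm(O\bar P_OO'-H)\preceq I$. Averaging over $O$ gives (3) with remainder $2e^{-2L}\le e^{-L}$. Inequality (4) follows as in Appendix A.4. ∎

### A.7 Proof of Proposition 1

**Part 1.** Here $f'\Psi^{-1}f=2p$, $h=3/(2p)$ and $\|\theta\|^2=\sigma^2(4p^2+2p)$. Take the penalty of Corollary 1. Then $H$ has eigenvalue $q$ with multiplicity $p-1$. Since $\Sigma\beta_{x,0}=(1+2p)\Psi\beta_{x,0}$,

$$(I-H)\theta=\frac{1-q}{1+2k}\,\theta.$$

It follows that $\rho_\Lambda\le C\sigma^2(1+k^2/p+p^2/k^2)\le C\sigma^2\sqrt p$. Corollary 1 applies with $L=5\log p$ and $\epsilon^2\le CL/k$. The right side of (4) is then at most $C\sigma^2\sqrt p\log p$.

**Part 2.** For ordinary ridge regression, $H$ is diagonal in an eigenbasis of $\Sigma$, with entries ordered like the eigenvalues $\lambda_i$. The same holds for $\bar P$ under RP. Indeed, let $g_i'$ be the rows of the Gaussian matrix in that basis. Changing the sign of a row shows that the off-diagonal entries of $\bar P$ vanish. The entry

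$$[P_R]_{ii}=\lambda_ig_i'\Big(\sum_j\lambda_jg_jg_j'\Big)^{-1}g_i$$

increases in $\lambda_i$ and decreases in every other $\lambda_j$. Exchangeability of the rows gives the ordering.

The plane spanned by the two group indicators is invariant under $\Sigma$ and contains $f$ and $\beta_{x,0}$. Let $u$ be the unit eigenvector for the smaller eigenvalue $\lambda_*$ on this plane. Then $1/4\le\lambda_*\le1/2$, where the upper bound follows by testing a vector orthogonal to $f$.

In particular $(f'u)^2\le1/2$, while $\|f\|^2=5p/8$. So the angle between $u$ and $f$ tends to a right angle. The angle between $\beta_{x,0}$ and $f$ is acute, nonzero and independent of $p$. Therefore $(u'\theta)^2=\lambda_*(u'\beta_{x,0})^2\ge c\sigma^2p$.

Let $b$ be the eigenvalue of $H$ or $\bar P$ on $u$. The eigenvalue $1/2\ge\lambda_*$ of $\Sigma$ has multiplicity at least $p/2-1$. By Lemma 1 and the ordering above, the MSFE is at least

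$$\sigma^2b^2(p/2-1)+c\sigma^2p(1-b)^2.$$

This is at least a constant times $\sigma^2p$ for every $b$.

**Part 3.** For RP this follows from part 2 and Theorem 1. For RS, $\Sigma\succeq\Psi$ gives

$$\theta'(I-P_S)\theta\ge\sum_{i\notin S}\psi_i[\beta_{x,0}]_i^2\ge\sigma^2(p-k).$$

Hence $\rho_{BN}(k)\ge\rho_1(k)\ge\sigma^2p$. ∎

### A.8 Proof of Proposition 2

**Part 1.** Let $\Sigma$ consist of $2\times2$ blocks with unit diagonal and correlation $4/5$. As $p$ grows, each block of $\bar P$ tends to the corresponding block of $(I+\Sigma)/4$. This block has eigenvalues $7/10$ and $3/10$ on the vectors $(1,\pm1)'$. The quadratic forms of $\bar P(I-\bar P)^{-1}$ at these vectors therefore have limiting ratio $49/9$.

For $H(I-H)^{-1}=\Sigma^{1/2}\Lambda^{-1}\Sigma^{1/2}$, the ratio is $9$ for every diagonal $\Lambda$. By continuity, $\|\bar P-H\|$ stays away from zero.

In the remaining parts we specify $K$ with diagonal $1/2$ and set $\Sigma=K(I-K)^{-1}$. Then $\Lambda_k=I$ and $H=K$. We write $\iota$ for a vector of ones.

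**Part 2.** Let $m\ge4$ be a power of two, and let $p=2^m$. Let $K$ consist of $m\times m$ blocks

$$\tfrac12I+\frac t{2(m-1)}(\iota\iota'-I),\qquad0<t<1.$$

Condition (2) holds with $\mu=2/(m-1)$ and $\delta=1/2$. Let $u$ be the normalized indicator of one block. A uniform subset of size $p/2$ misses that block with probability at least $4^{-m}=p^{-2}$. Hence $u'(I-\bar P)u\ge p^{-2}$.

On the other hand, $u'(I-H)u=(1-t)/2$. Inequality (3) with $\epsilon=1$ and $L=5\log p$ would give $u'(I-\bar P)u\le1-t+p^{-5}$. This is false for $t$ close to one.

**Part 3.** Take a symmetric matrix with zero diagonal. Let its entries above the diagonal be independent, equal to $2$ with probability $1/3$ and $-1$ otherwise. They have mean zero and third moment two. With probability tending to one, the norm of the matrix is at most $C\sqrt p$ (Vershynin, 2018, Corollary 4.4.8) and its cubed entries sum to at least $p^2$. Rescaling gives a symmetric matrix $Q$ with zero diagonal and

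$$\|Q\|\le1,\qquad|Q_{ij}|\le Cp^{-1/2},\qquad\sum_{i,j}Q_{ij}^3\ge c\sqrt p.$$

For $|t|\le1/2$, the matrix $K=(I+tQ)/2$ satisfies (2) with $\mu=Cp^{-1/2}$ and $\delta=3/4$.

Put $B=R_SR_S'$ and $G=\{K(I-K)\}^{1/2}$. We claim that

$$P_S-K=-G(I-B-K)^{-1}G. \tag{17}$$

Any $\theta$ decomposes orthogonally as $\Sigma^{1/2}Ba+\Sigma^{-1/2}(I-B)b$, and the first term is $P_S\theta$. For $z=(I-B)b-Ba$, substitution gives $(I-B-K)z=G\theta$ and $(P_S-K)\theta=-Gz$. This proves (17).

Let $\Xi=I-2B=\operatorname{diag}(\xi_i)$, so that $I-B-K=(\Xi-tQ)/2$. Since $G^2\succeq\tfrac3{16}I$, (17) gives $\|\bar P-H\|\ge\tfrac38|g(t)|$, where

$$g(t)=p^{-1}\iota'E[(\Xi-tQ)^{-1}]\iota=\sum_{n\ge0}g_nt^n,\qquad g_n=p^{-1}\iota'E[(\Xi Q)^n\Xi]\iota.$$

All $|g_n|\le1$. Products of two and of four distinct signs have means $m_2=-1/(p-1)$ and $m_4=3/\{(p-1)(p-3)\}$. Sorting the terms of $g_3$ by which indices coincide gives

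$$\begin{aligned}pg_3={}&m_4\,\iota'Q^3\iota+(m_2-m_4)\Big\{2\sum_i[Q^2]_{ii}[Q\iota]_i+\operatorname{tr}Q^3\Big\}\\&+(1-2m_2+m_4)\sum_{i,j}Q_{ij}^3.\end{aligned}$$

The first line is $O(1)$ because $\|Q\|\le1$. Thus $g_3\ge cp^{-1/2}$ for large $p$.

Let $\tilde g$ be the series truncated at degree $n=\lceil\log_2p\rceil$. Then $|g-\tilde g|\le1/p$ on $[-1/2,1/2]$. Markov's inequality for polynomials of degree at most $n$ on this interval states that $\sup|\tilde g'|\le2n^2\sup|\tilde g|$. Applying it three times gives $6g_3\le8n^6\sup|\tilde g|$. Hence $|g(t)|\ge cp^{-1/2}/\log^6p$ for some $|t|\le1/2$. ∎
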